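# Active Learning for Unstable Linear Dynamical Systems: The Direction of Escape Sets the Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Wagenmaker and Jamieson (2020) showed that one design value governs active identification of a stable linear system, and that periodic inputs attain it. We show where this characterization stops and what replaces it. An unstable trajectory escapes along a random subspace, and the estimation rate is set by the directions it leaves behind. Depending on the admissible inputs, the design value becomes a max–min, a min–max or a max–max over input spectra and escape subspaces. We prove lower bounds in all three cases, together with upper bounds that match them, including the constant, at high signal-to-noise ratio. The first two values can differ by a factor of order $d$, and the last two by any factor. In one three-dimensional example, state feedback beats every open-loop input by a factor proportional to the signal-to-noise ratio. We also exhibit systems with only unstable modes that require order $\epsilon^{-2}\log(1/\delta)$ samples and benefit arbitrarily from input design.

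## 1 Introduction

Choosing the inputs of a dynamical system so that its parameters are learned quickly is a classical problem in control and statistics. For stable linear systems, Wagenmaker and Jamieson (2020), hereafter WJ, identified its sample complexity. The relevant quantity is the largest minimum eigenvalue of the state covariance that a periodic input of the given power can produce.

WJ ask how effective state feedback could be. In the last remark of their Appendix B they also leave open systems with both stable and unstable modes, and suggest that design is probably not needed when all modes are unstable. We show that these questions are linked.

We study the system
$$x_{t+1}=Ax_t+B_*u_t+\eta_t,\qquad x_0=0,\qquad \eta_t\overset{\text{iid}}{\sim}\mathcal N(0,\sigma^2I),\tag{1}$$
where $B_*\in\mathbb R^{d\times p}$ is known and $A$ is an unknown matrix near $A_*$. The goal is to estimate $A$ in spectral norm from one trajectory of length $T$, using input power $\gamma^2$. We distinguish three classes of algorithms.

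- **Class $\mathsf E$ (expected energy):** $\mathbb E\sum_{t<T}\|u_t\|^2\le\gamma^2T$. WJ pose the problem with this constraint.
- **Class $\mathsf W$ (windows):** every $k$ consecutive inputs have energy at most $k\gamma^2$, for a fixed $k$. WJ state their lower bound with this constraint.
- **Class $\mathsf O$ (open loop):** the algorithms in $\mathsf W$ whose inputs do not depend on the observed states.

For stable systems these classes have the same complexity up to constants. To see what changes, suppose the eigenvalue $2$ has a two-dimensional eigenspace. The expected covariates grow exponentially on the whole plane, but each trajectory grows along a single line. The remaining direction is learned at rate $T^{-1/2}$, with a constant that depends on how well the input reaches it. An algorithm in $\mathsf O$ must prepare for every line. One in $\mathsf W$ can observe the line and respond. One in $\mathsf E$ can choose the line.

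Our main contribution is a lower bound for each class that quantifies this, and an algorithm showing that the bounds are sharp when $\gamma\gg\sigma$. The lower bounds rest on a change of measure in which the alternative system is chosen after seeing the data.

### 1.1 Related Works

Input design is surveyed by Mehra (1974). After WJ, Wagenmaker et al. (2021) treated task-specific objectives and Chatzikiriakos et al. (2026) treated finite model classes. Ito and Proutiere (2026) obtained tight bounds for centered excitation of stable systems.

The closest lower bounds are those of Jedra and Proutiere (2019), WJ, and Ito and Proutiere (2026, Proposition 3). They require $\lambda_{\min}(\mathbb E\sum_t x_tx_t^\top)\gtrsim\sigma^2\epsilon^{-2}\log(1/\delta)$. This condition holds without stability, but if every mode is unstable it forces only logarithmically many samples. Lemma B.1 replaces the expectation by a quantile. The principle that realized information governs non-ergodic models is classical (Jeganathan, 1982).

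Without designed inputs, least squares is analyzed for unstable systems by Faradonbeh et al. (2018) and Sarkar and Rakhlin (2019). Their guarantees require every unstable eigenvalue to have geometric multiplicity one. Otherwise least squares is inconsistent (Nielsen, 2008), and Phillips and Magdalinos (2013) give a consistent instrumental-variable estimator.

We borrow the splitting of a trajectory into an explosive term and a reverse-time stationary term from this literature, where it goes back to Anderson (1959). Al-Tawaha et al. (2026) use a non-causal representation, with the excitation as an instrument, to estimate Markov parameters in closed loop. Hu et al. (2022) let the state grow in order to learn the unstable subspace. Averaging over periods is standard (Pintelon and Schoukens, 2012). We know of no earlier work that identifies the optimal design value for unstable systems, or that treats the direction of escape as a design variable.

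### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean, spectral and $\ell^2$ norms, and $\Pi_K$ for the orthogonal projection onto $K$. An eigenvalue is *stable* if its modulus is below one and *unstable* if it is above one. The following is assumed throughout.

**Assumption 1.** $A_*$ has no eigenvalue on the unit circle, and its unstable eigenvalues are semisimple. Either it has a stable eigenvalue, or it has both a simple and a repeated eigenvalue.

**Sample complexity.** An algorithm chooses $u_t$ from $x_0,\dots,x_t$ and an independent random seed, and returns $\hat A$ at time $T$. Following Jedra and Proutiere (2019) and WJ, it is *$(\epsilon,\delta)$-locally stable* if
$$\mathbb P_A(\|\hat A-A\|>\epsilon)\le\delta\quad\text{whenever }\|A-A_*\|\le3\epsilon.$$
For $\mathsf P\in\{\mathsf O,\mathsf W,\mathsf E\}$, let $\tau^{\mathsf P}_{\epsilon\delta}$ be the least horizon of such an algorithm that meets the constraint of $\mathsf P$ for all these $A$. The algorithm may depend on $T$ and $A_*$.

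**Covariances.** Let $G(\omega)=(e^{j\omega}I-A_*)^{-1}$ and $\Gamma^\eta=\frac1{2\pi}\int_0^{2\pi}GG^H\,d\omega$. For a $k$-periodic input $u$, let $\bar x$ be the unique $k$-periodic solution of $\bar x_{t+1}=A\bar x_t+B_*u_t$, and put
$$\Gamma_k^u(A)=\frac1k\sum_{t<k}\bar x_t\bar x_t^\top,\qquad \Gamma_k^u=\Gamma_k^u(A_*).$$
Let $\mathcal G$ be the closure of the set of all $\Gamma_k^u$ with $k\ge1$ and $\frac1k\sum_{t<k}\|u_t\|^2\le1$. By Parseval's theorem, $\mathcal G$ is the closed convex hull of the matrices $\operatorname{Re}[G(\omega)B_*aa^HB_*^\top G(\omega)^H]$ with $a\in\mathbb C^p$, $\|a\|\le1$. For stable $A_*$ these are the covariances used by WJ.

**Escape subspaces.** Let $\lambda_1,\dots,\lambda_n$ be the distinct unstable eigenvalues of $A_*$. Assumption 1 gives $n<d$. An *escape subspace* is a real subspace whose complexification is spanned by $n$ eigenvectors, one for each $\lambda_i$. These form a compact set $\mathcal K$. Define
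$$\lambda_K(\Gamma)=\min_{w\perp K,\ \|w\|=1}w^\top\Gamma w,\qquad 
\phi(K,\Gamma)=\min_{w\perp K,\ \|w\|=1}\Big(\gamma\sqrt{w^\top\Gamma w}+\sigma\sqrt{w^\top\Gamma^\eta w}\Big).$$

## 2 Main Results

The three design values are
$$\Lambda_{\mathsf O}=\max_{\Gamma\in\mathcal G}\min_{K\in\mathcal K}\lambda_K(\Gamma),\qquad
\Lambda_{\mathsf W}=\min_{K\in\mathcal K}\max_{\Gamma\in\mathcal G}\lambda_K(\Gamma),\qquad
\Lambda_{\mathsf E}=\max_{K\in\mathcal K}\max_{\Gamma\in\mathcal G}\lambda_K(\Gamma).$$
Define $\bar\Lambda_{\mathsf P}$ in the same way, with $\phi(K,\Gamma)^2$ in place of $\lambda_K(\Gamma)$. Then $\bar\Lambda_{\mathsf P}>0$ and
$$\gamma^2\Lambda_{\mathsf P}\le\bar\Lambda_{\mathsf P}\le\big(\gamma\sqrt{\Lambda_{\mathsf P}}+\sigma\|\Gamma^\eta\|^{1/2}\big)^2.\tag{2}$$

All our upper bounds use the following procedure. It lets the state escape, excites the remaining directions periodically, and runs least squares on a compressed data set.

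> **Algorithm 1.** *Parameters:* a launch rule ending at a stopping time $t_1$, an integer $m$, and a finite list $\mathcal U$ of $k$-periodic inputs of power at most one.
>
> 1. Follow the launch rule until time $t_1$. Then play zero until $t_0=t_1+m$.
> 2. Set $S_0=\sum_{t=t_1}^{t_0-1}x_tx_t^\top$ and $N=\lfloor(T-d-t_0)/k\rfloor$.
> 3. Choose $\bar u\in\mathcal U$ maximizing $\lambda_{\min}(S_0+Nk\gamma^2\Gamma_k^{\bar u})$. Play $u_t=\gamma\bar u_t$ for $t_0\le t<T$.
> 4. With $y_t=x_{t+1}-B_*u_t$, form $(X_i,Y_i)=\frac1N\sum_{l<N}(x_{t_0+i+lk},\,y_{t_0+i+lk})$ for $0\le i<k$.
> 5. With $J=[t_1,t_0)\cup[T-d,T)$, return
> $$\hat A\in\arg\min_{A'}\ \sum_{t\in J}\|y_t-A'x_t\|^2+N\sum_{i<k}\|Y_i-A'X_i\|^2 .$$

### 2.1 Lower Bounds and Optimality of Algorithm 1

**Theorem 2.1.** *For every $\alpha>0$ there is $\epsilon_0>0$, and for every window length a constant $b$, such that for all $\mathsf P\in\{\mathsf O,\mathsf W,\mathsf E\}$, $\epsilon\le\epsilon_0$ and $\delta\in(0,1)$,*
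$$\sqrt{\tau^{\mathsf P}_{\epsilon\delta}}\ \ge\ \frac{\sigma\big(\sqrt{2\log(1/\delta)}-b\big)}{\epsilon\sqrt{(1+\alpha)\bar\Lambda_{\mathsf P}}}.$$

**Theorem 2.2.** *Suppose $\Lambda_{\mathsf P}>0$. If $\mathsf P=\mathsf E$, suppose also that $(A_*,B_*)$ is controllable. For every $\alpha\in(0,1)$ there are positive constants $k,b,c,r,T_0$ such that, for $T\ge T_0$, an instance of Algorithm 1 lies in class $\mathsf P$ and satisfies*
$$\mathbb P_A\left[\|\hat A-A\|>\frac{\sigma\big(\sqrt{2\log(1/\delta)}+b\big)}{\sqrt{(1-\alpha)T\gamma^2\Lambda_{\mathsf P}}}\right]\le\delta$$
*for all $\|A-A_*\|\le r$ and $\delta\in[e^{-cT},1)$.*

The proofs are in Appendices B and D. Together the theorems give, for a suitable window length and all small $\epsilon$,
$$\frac{2\sigma^2}{(1+\alpha)\bar\Lambda_{\mathsf P}}\le\liminf_{\delta\to0}\frac{\epsilon^2\tau^{\mathsf P}_{\epsilon\delta}}{\log(1/\delta)}\le\limsup_{\delta\to0}\frac{\epsilon^2\tau^{\mathsf P}_{\epsilon\delta}}{\log(1/\delta)}\le\frac{2\sigma^2}{(1-\alpha)\gamma^2\Lambda_{\mathsf P}}.$$
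By (2), the ratio of the two ends tends to one as $\alpha\to0$ and $\gamma/\sigma\to\infty$.

**Remark.** Repeated eigenvalues arise from symmetry, as in a spherical inverted pendulum. They need not be exact: Theorem 2.1 also holds for algorithms that are locally stable at any matrix within $\epsilon/2$ of $A_*$.

**Remark.** Step 3 uses the center $A_*$, as local stability permits. In class $\mathsf W$, for controllable systems, a preliminary estimate can be used instead (Appendix D.3).

### 2.2 Suboptimality of Open-Loop Inputs

For stable systems, the results of WJ imply that feedback improves on the best open-loop input by at most a constant factor. With unstable modes no such constant exists, even if the open-loop input may spend its energy in arbitrary bursts.

**Theorem 2.3.** *Let $A_*=\operatorname{diag}(2,2,0)$ and $B_*=[e_1\ e_3]$. Let $\tau^{\rm open}_{\epsilon\delta}$ be the sample complexity of the open-loop algorithms in class $\mathsf E$. For every $\alpha>0$ and all small $\epsilon$,*
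$$\liminf_{\delta\to0}\frac{\tau^{\rm open}_{\epsilon\delta}}{\log(1/\delta)}\ge\frac6{\epsilon^2},\qquad
\limsup_{\delta\to0}\frac{\tau^{\mathsf E}_{\epsilon\delta}}{\log(1/\delta)}\le\frac{(4+\alpha)\sigma^2}{\gamma^2\epsilon^2}.$$

The first bound does not improve with input power. The feedback algorithm holds the first coordinate near zero until the uncontrollable second coordinate has escaped. The directions left to learn are then exactly those that the input can reach.

### 2.3 Estimating Unstable Systems With Periodic Inputs

The estimator in steps 4 and 5 needs no assumption on Jordan structure or multiplicities.

**Theorem 2.4.** *Fix a compact set $\mathcal A$ of matrices with no eigenvalue on the unit circle, integers $k,m\ge1$, and $0<\mu'<\mu$. There are $c,T_0>0$ such that the following holds for $A\in\mathcal A$, $T\ge T_0$ and $\delta\in(0,1)$.*

*Let $t_1$ be a stopping time with $t_0=t_1+m\le T/2$. Suppose that $\sum_t\|u_t\|^2\le2\gamma^2T$, and that $u_t=\gamma\bar u_t$ for $t\ge t_0$, where $\bar u$ is a $k$-periodic input of power at most one chosen at time $t_0$. Then, with probability at least $1-\delta-e^{-cT}$,*
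$$\lambda_{\min}\big(S_0+Nk\gamma^2\Gamma_k^{\bar u}(A)\big)\ge\mu T\quad\Longrightarrow\quad
\|\hat A-A\|\le\frac{\sigma\big(\sqrt{2\log(1/\delta)}+2\sqrt{d+m+k}\big)}{\sqrt{\mu'T}}.$$

## 3 Interpreting the Results

We always have $\Lambda_{\mathsf O}\le\Lambda_{\mathsf W}\le\Lambda_{\mathsf E}$. If all unstable eigenvalues are simple, the only escape subspace is the unstable subspace. The three values then agree, and equal the high signal-to-noise criterion of WJ for the stable quotient of the system. In general they separate. Proofs for this section are in Appendix E.

**Proposition 3.1 (Gaps).**

*(a) $\Lambda_{\mathsf W}\le d\,\Lambda_{\mathsf O}$.*

*(b) For every integer $s\ge2$ and $\alpha>0$, some controllable system of dimension $d=4s+1$ has $\Lambda_{\mathsf W}\ge(1-\alpha)s\,\Lambda_{\mathsf O}>0$.*

*(c) $\Lambda_{\mathsf E}/\Lambda_{\mathsf W}$ is unbounded over controllable systems of dimension three.*

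Under the window constraint, then, the best open-loop input can lose a factor of order $d$ even when designed with knowledge of $A_*$. At high signal-to-noise ratio it loses no more. Part (c) shows that the two power constraints used by WJ, interchangeable for stable systems, define different problems here.

**Corollary 3.2 (Symmetric $A_*$).** *Let $B_*=I$, and let $A_*$ be symmetric with distinct eigenvalues $\lambda$ of multiplicities $\nu_\lambda$. Then*
$$\frac1{\Lambda_{\mathsf W}}=\frac1{\Lambda_{\mathsf E}}=\sum_{|\lambda|<1}\nu_\lambda(1-|\lambda|)^2+\sum_{|\lambda|>1}(\nu_\lambda-1)(|\lambda|-1)^2 .$$
*The same formula gives $1/\Lambda_{\mathsf O}$ if $\nu_\lambda-1$ is replaced by $\nu_\lambda$ whenever $\nu_\lambda\ge2$.*

This extends the quantity $\|\mathbf 1-\lambda\|_2^2$ in WJ's Corollary 3.1. With adaptive inputs, the first copy of an unstable eigenvalue costs nothing. Each further copy is charged its squared distance from the unit circle, as a stable mode is.

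**Corollary 3.3 (Only unstable modes).** *Let $A_*=\operatorname{diag}(\rho,\rho,3)$ with $1<\rho<3$, and $B_*=I$. Then $\Lambda_{\mathsf W}=\Lambda_{\mathsf E}=(\rho-1)^{-2}$, so every algorithm in the three classes needs order $\epsilon^{-2}\log(1/\delta)$ samples. With i.i.d. inputs $\mathcal N(0,\Sigma)$, $\operatorname{tr}\Sigma\le\gamma^2$, every estimator needs, as $\delta\to0$, at least*
$$(2-o(1))\,\frac{\sigma^2(\rho^2-1)}{(\sigma^2+\gamma^2)\epsilon^2}\log\frac1\delta$$
*samples.*

At high signal-to-noise ratio, design gains a factor of at least $(\rho+1)/(\rho-1)$ over the best i.i.d. Gaussian input. This is unbounded as $\rho\downarrow1$, although every mode is unstable.

## 4 Proof Sketch of Theorem 2.1

**Choosing the alternative after the data.** The poorly observed direction depends on the trajectory, so an alternative fixed in advance is typically rejected at an exponential rate. We instead draw $\theta$ uniformly from a ball and consider $A_*+v\theta^\top$. For each trajectory, we shift $\theta$ along the least excited direction of that trajectory. Translation invariance of Lebesgue measure makes this a valid change of measure.

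**Bounding the realized covariates.** We choose $v$ so that the perturbation preserves the repeated eigenvalues. Every trajectory is then an explosive term, confined to a subspace near some $K\in\mathcal K$, plus the output of a bounded non-causal filter. Up to lower-order errors, this gives
$$\lambda_{\min}\Big(\sum_tx_tx_t^\top\Big)\le T\phi(K,\Gamma)^2,$$
where $\Gamma\in\mathcal G$ is determined by the realized input. The argument is pathwise, so it covers arbitrary feedback.

**Deciding who chooses $K$.** Under the window constraint, the first noise vector overrides the controller with probability bounded away from zero. It can steer the escape toward any $K$, and for small $\delta$ the algorithm must handle the worst one. An open-loop algorithm has already committed to $\Gamma$ at that point. In class $\mathsf E$ we bound $\phi$ by its maximum.

## 5 Discussion

The design criterion of WJ extends to unstable systems once the escaped directions are removed. When an unstable eigenvalue is repeated, it splits into three values. Several questions remain.

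- The lower bounds hold at every signal-to-noise ratio, but our estimator does not exploit excitation by process noise. We do not determine the complexity when $\gamma\lesssim\sigma$.
- Assumption 1 excludes unit roots, nontrivial unstable Jordan blocks, and systems whose eigenvalues are all unstable and repeated. The other excluded case, with all eigenvalues unstable and simple, is the known exponential regime.
- The upper bounds let the state grow exponentially. A constraint on the state would lead to a different design problem, to which our lower bounds still apply.

## Appendix A. Structure of Trajectories

Unless stated otherwise, $A$ lies in a small fixed neighborhood of $A_*$, and $C,c>0$ depend only on $(A_*,B_*,\sigma,\gamma)$. An event holds *with overwhelming probability* if, for large $T$, it fails with probability at most $e^{-c'T}$. Here $c'>0$ may depend on fixed parameters, but not on $T$ or $A$. Inputs and noise are extended by zero outside $[0,T)$. With overwhelming probability, $\|\eta\|\le2\sigma\sqrt{dT}$.

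Let $P_{\rm s},P_{\rm u}$ be the stable and unstable spectral projections of $A$. Negative powers of $A$ are taken on the unstable subspace. For some $\varrho<1$ and all $t\ge0$, we have $\|A^tP_{\rm s}\|,\|A^{-t}P_{\rm u}\|\le C\varrho^t$. For a bounded sequence $f$, the unique bounded solution of $y_{t+1}=Ay_t+f_t$ on $\mathbb Z$ is
$$(\mathcal H_Af)_t=\sum_{s<t}A^{t-1-s}P_{\rm s}f_s-\sum_{s\ge t}A^{t-1-s}P_{\rm u}f_s .$$
This convolution has Fourier multiplier $(e^{j\omega}I-A)^{-1}$. Hence, on $\ell^2$ and for periodic $u$ of power at most one,
$$\|\mathcal H_A\|\le C,\qquad \|\mathcal H_A-\mathcal H_{A_*}\|+\|\Gamma_k^u(A)-\Gamma_k^u\|\le C\|A-A_*\|.\tag{3}$$

**Lemma A.1.**

*(a) With $f=B_*u+\eta$, every trajectory satisfies*
$$x_t=A^tz+(\mathcal H_Af)_t\quad(0\le t\le T),\qquad z=\sum_{s\ge0}A^{-1-s}P_{\rm u}f_s.\tag{4}$$

*(b) If $u$ is finitely supported, $\|u\|^2\le R$ and $y=\mathcal H_{A_*}B_*u$, then $R^{-1}\sum_{t\in\mathbb Z}y_ty_t^\top\in\mathcal G$.*

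*(c) If $f_0,\dots,f_{T-1}$ are i.i.d. $\mathcal N(0,Q)$ and $y=\mathcal H_{A_*}f$, then $T^{-1}\sum_{t\in\mathbb Z}y_ty_t^\top$ has mean $\frac1{2\pi}\int GQG^H d\omega$. Its entries have variance at most $C\|Q\|^2/T$.*

*Proof.* In (a), both sides obey the same recursion and vanish at $t=0$.

For (b), periodize $u$ with a large period $k$ and multiply by $\sqrt{k/R}$. The result has power at most one. Its periodic response is the same multiple of the periodization of $y$. Since $y$ decays exponentially, the covariances converge to the stated matrix as $k\to\infty$.

In (c), the mean follows from Parseval's theorem. Each entry is a quadratic form in $dT$ standard Gaussians, with a matrix of norm at most $C\|Q\|/T$. ∎

Let $P_i(A)$ be the Riesz projection for a small fixed circle around $\lambda_i$. It is Lipschitz in $A$ and has constant rank. By semisimplicity, the range of $P_i(A_*)$ is the eigenspace of $\lambda_i$. Call vectors $\zeta_1,\dots,\zeta_n$ *symmetric* if $\zeta_l=\overline{\zeta_i}$ whenever $\lambda_l=\overline{\lambda_i}$. For real $z$, the vectors $P_i(A)z$ are symmetric.

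**Lemma A.2.** *Let $\|A-A_*\|\le r$ with $r$ small, and let $\zeta_i\in\operatorname{range}P_i(A)$ be symmetric unit vectors. Then the vectors $P_i(A_*)\zeta_i$ span the complexification of some $K\in\mathcal K$. Moreover:*

*(a) every real unit vector $w$ satisfies $\|\Pi_Kw\|\le C(r+\max_i|w^\top\zeta_i|)$;*

*(b) every unit $w\perp K$ is within $Cr$ of a real unit vector annihilating all $\zeta_i$.*

*Proof.* The vectors $\zeta_i^*=P_i(A_*)\zeta_i$ are symmetric eigenvectors with $\|\zeta_i^*-\zeta_i\|\le Cr$. Applying $P_i(A_*)$ to a linear combination gives $|a_i|\le C\|\sum_la_l\zeta_l^*\|$. So the matrices with columns $(\zeta_i^*)$ and $(\zeta_i)$ both have smallest singular value at least $c$. Their ranges are invariant under conjugation, and the orthogonal projections onto them differ by at most $Cr$. Both claims follow. ∎

## Appendix B. Lower Bounds

Let $V=\sum_{t<T}x_tx_t^\top$. For a real unit vector $v$, write $A_\theta=A_*+v\theta^\top$, and let $\mathbb P_\theta$ be the corresponding law.

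**Lemma B.1.** *Suppose an algorithm satisfies $\mathbb P_\theta(\|\hat A-A_\theta\|>\epsilon)\le\delta$ for all $\|\theta\|\le5\epsilon/2$. Suppose also that $\mathbb P_\theta(\lambda_{\min}(V)\le L)\ge q>0$ for all $\|\theta\|\le\epsilon$. Then*
$$\frac{\epsilon\sqrt L}\sigma\ge\sqrt{2\log(1/\delta)}-\log\frac{3^d}q-3 .$$

*Proof.* The data $D$ consist of the seed and the states. Let $p_\theta(D)$ be their density with respect to the product of the seed's law and Lebesgue measure. The estimate $\hat\theta=(\hat A-A_*)^\top v$ satisfies $\|\hat\theta-\theta\|\le\|\hat A-A_\theta\|$.

Let $w=w(D)$ be a measurable unit eigenvector for $\lambda_{\min}(V)$. Then
$$\ell_h:=\log\frac{p_{\theta+hw}(D)}{p_\theta(D)}=h\xi-\frac{h^2\lambda_{\min}(V)}{2\sigma^2},$$
where $\xi=\sigma^{-2}\sum_t(w^\top x_t)\,v^\top(x_{t+1}-A_\theta x_t-B_*u_t)$ does not depend on $h$.

Draw $\theta$ uniformly from the ball of radius $\epsilon$, and then draw $D$ from $\mathbb P_\theta$. For $F\ge0$ and $|h|\le3\epsilon/2$,
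$$\mathbb E\big[e^{\ell_h}F(\theta+hw,D)\big]\le3^d\sup_{\|\theta'\|\le5\epsilon/2}\mathbb E_{\theta'}F(\theta',D).\tag{5}$$
To see this, integrate first over $\theta$ with $D$ fixed. The substitution $\theta'=\theta+hw(D)$ is a translation. Enlarge its domain to the ball of radius $5\epsilon/2$ and exchange the integrals.

Put $a=\max\{1,\epsilon\sqrt L/\sigma\}$ and $g=\log(4\cdot3^d/q)$. By (5) with $F=1$ and Markov's inequality, each of the two events $\ell_{\pm\epsilon/a}>g$ has probability at most $q/4$. So with probability at least $q/2$, neither occurs and $\lambda_{\min}(V)\le L$. On that event, $\epsilon|\xi|\le a(g+\frac12)$.

For $h\in(\epsilon,3\epsilon/2]$, at least one of the points $\theta\pm hw$ is farther than $\epsilon$ from $\hat\theta$. Apply (5) to $\pm h$ with $F(\theta',D)=\mathbb 1\{\|\hat\theta-\theta'\|>\epsilon\}$, add the two bounds, and let $h\downarrow\epsilon$. This gives
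$$2\cdot3^d\delta\ge\frac q2\exp\Big(-a\big(g+\tfrac12\big)-\frac{a^2}2\Big).$$
Therefore
$$\log(1/\delta)\le g+a\big(g+\tfrac12\big)+\tfrac12a^2\le\tfrac12\big(a+g+\tfrac12\big)^2.$$
The claim follows from $a\le1+\epsilon\sqrt L/\sigma$. ∎

### B.1 Proof of Theorem 2.1

**The perturbation.** By Assumption 1, some real unit vector $v$ is annihilated by every left eigenvector of every repeated unstable eigenvalue. Let $A=A_\theta$ with $\|\theta\|\le\epsilon$.

These left eigenvectors remain left eigenvectors of $A$. So for repeated $\lambda_i$, the range of $P_i(A)$ is an eigenspace. For simple $\lambda_i$ it has dimension one. In both cases $A$ acts on it as a scalar.

Let $\zeta_i$ be the normalization of $P_i(A)z$, with $z$ as in (4). If this vector is zero, choose any unit vector in the range, preserving symmetry. Then every $A^tz$ lies in the span of the $\zeta_i$. Let $K$ be the random escape subspace given by Lemma A.2.

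**A pathwise bound.** Fix a small $\beta>0$. Let $\mathcal E$ be the event that $\|\eta\|\le2\sigma\sqrt{dT}$ and
$$\|w^\top\mathcal H_{A_*}\eta\|\le\sqrt T\big(\sigma\sqrt{w^\top\Gamma^\eta w}+\beta\big)\quad\text{for all unit }w.$$
This event depends only on the noise. By Lemma A.1(c), its probability tends to one.

Suppose $\mathcal E$ holds and $\|u\|^2\le R:=(1+\beta)\gamma^2T$. Let $\Gamma_u\in\mathcal G$ be the matrix from Lemma A.1(b). Let $w$ attain $\phi(K,\Gamma_u)$, and let $w'$ be the nearby vector from Lemma A.2(b). Since $w'^\top A^tz=0$, (3) and (4) give
$$\begin{aligned}\sqrt{\lambda_{\min}(V)}&\le\|w'^\top\mathcal H_Af\|\\
&\le\|w^\top\mathcal H_{A_*}B_*u\|+\|w^\top\mathcal H_{A_*}\eta\|+C\epsilon\|f\|\\
&\le\sqrt T\big(\phi(K,\Gamma_u)+C(\beta+\epsilon)\big).\end{aligned}\tag{6}$$

**Class $\mathsf E$.** By Markov's inequality, $\|u\|^2\le R$ with probability at least $\beta/(1+\beta)$. Also $\phi(K,\Gamma_u)^2\le\bar\Lambda_{\mathsf E}$ by definition.

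**Classes $\mathsf W$ and $\mathsf O$.** Here $\|u_t\|\le\gamma\sqrt k$, and $\|u\|^2\le\gamma^2(T+k)\le R$ for large $T$. Condition on the seed.

For $\mathsf W$, let $K^\circ$ minimize $\max_\Gamma\phi(\cdot,\Gamma)$. For $\mathsf O$, the input is now deterministic, and we let $K^\circ$ minimize $\phi(\cdot,\Gamma_u)$. In both cases $\phi(K^\circ,\Gamma_u)^2\le\bar\Lambda_{\mathsf P}$.

Let $z^\circ$ be the sum of symmetric unit eigenvectors spanning $K^\circ$, and put $M=\sqrt k/\beta$. Consider the event
$$\|\eta_0-MA_*z^\circ\|\le1,\qquad \sum_{s\ge1}\varrho^s\|\eta_s\|\le\frac{2\sigma\sqrt d}{1-\varrho}.$$
The two conditions are independent, and the second has probability at least $1/2$. Since $\|z^\circ\|\le d$, the event has probability at least some $q_0>0$ that does not depend on $T$, $\theta$, the seed or the algorithm.

On this event, (4) gives $\|z-MA^{-1}P_{\rm u}A_*z^\circ\|\le C\sqrt k$, and hence $\|z/M-z^\circ\|\le C(\beta+\epsilon)$. Applying the Riesz projections shows that $\|\Pi_K-\Pi_{K^\circ}\|\le C(\beta+\epsilon)$. Thus $\phi(K,\Gamma_u)\le\bar\Lambda_{\mathsf P}^{1/2}+C(\beta+\epsilon)$.

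**Conclusion.** Choose $\beta$ and $\epsilon_0$ small in terms of $\alpha$, and intersect the events above with $\mathcal E$. By (6), there are $q>0$ and $T_0$ such that for $T\ge T_0$ and $\|\theta\|\le\epsilon\le\epsilon_0$,
$$\mathbb P_\theta\big(\lambda_{\min}(V)\le(1+\alpha)T\bar\Lambda_{\mathsf P}\big)\ge q.$$
Lemma B.1 now gives the theorem for horizons $T\ge T_0$. A shorter algorithm can be padded with zero inputs to horizon $T_0$. This increases $b$ by at most $\epsilon_0\sqrt{(1+\alpha)T_0\bar\Lambda_{\mathsf P}}/\sigma$.

Only matrices within $5\epsilon/2$ of $A_*$ were used, which proves the first remark of Section 2.1. ∎

### B.2 Proof of the Lower Bound in Theorem 2.3

Take $v=e_3$. Under every $A_\theta$, the first two coordinates form the same system, with matrix $2I$. Apply (4) to this system. Its filter $\mathcal H$ is scalar and has norm one.

Condition on the seed. With probability at least $1/2$, the input satisfies $\|u\|^2\le2\gamma^2T$. The coordinates $z_1,z_2$ are independent Gaussians with variances in $[\sigma^2/4,\sigma^2/3]$, and $z_2$ has mean zero. Whatever the mean of $z_1$, the event
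$$|z_1|\ge\sigma,\qquad |z_2|\le\beta\sigma$$
has probability at least some $q_\beta>0$.

On this event, $w=(-z_2,z_1,0)/\|z\|$ annihilates the explosive term and satisfies $|w_1|\le\beta$. We have $\frac1{2\pi}\int|e^{j\omega}-2|^{-2}d\omega=\frac13$. So by Lemma A.1(c), for large $T$ and with probability at least $q_\beta/4$,
$$\sqrt{\lambda_{\min}(V)}\le\beta\|u\|+\sqrt T\big(\sigma/\sqrt3+\beta\big)\le\sqrt T\big(\sigma/\sqrt3+C\beta\big).$$
Apply Lemma B.1, padding short algorithms as before. Let $\delta\to0$ and then $\beta\to0$. ∎

## Appendix C. Proof of Theorem 2.4

In this appendix, constants may also depend on $\mathcal A,k,m,\mu,\mu'$. Let
$$S=\sum_{t\in J}x_tx_t^\top+N\sum_{i<k}X_iX_i^\top.$$

**The noise.** Step 5 is least squares on $m+d+k$ samples. Its noise matrix $Z$ has columns $\eta_t$ for $t\in J$, and $N^{-1/2}\sum_l\eta_{t_0+i+lk}$ for $i<k$. Given the history at time $t_1$, these are normalized sums of future noise vectors over fixed disjoint sets. Hence $Z$ has i.i.d. $\mathcal N(0,\sigma^2)$ entries.

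By the Gaussian matrix bound of Davidson and Szarek (2001), with probability at least $1-\delta$,
$$\|Z\|\le\sigma\big(\sqrt d+\sqrt{m+d+k}+\sqrt{2\log(1/\delta)}\big).$$
Since $\|\hat A-A\|\le\|Z\|/\sqrt{\lambda_{\min}(S)}$, it remains to bound $S$ from below.

**The covariates.** Put $\beta=(\sqrt\mu-\sqrt{\mu'})/2$. For each fixed value of $t_0\le T/2$ and each $i<k$, the average $N^{-1}\sum_l(\mathcal H_A\eta)_{t_0+i+lk}$ is a centered Gaussian with covariance at most $(C/T)I$. By a union bound, with overwhelming probability all these averages have norm at most $\beta$, and $\|\mathcal H_Af\|\le C\sqrt T$.

Work on this event, and assume the premise of the theorem. Suppose for contradiction that $w^\top Sw<\mu'T$ for some unit $w$.

Let $g_t=w^\top A^tz$. By (4), $|g_t|\le C\sqrt T$ for $T-d\le t<T$. The sequence $g$ obeys the linear recurrence given by the characteristic polynomial of $A$ on its unstable subspace. This recurrence has order at most $d$. Run backward, it is exponentially stable, uniformly over $\mathcal A$. Hence
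$$\sum_{0\le t<T}|g_t|\le C\sqrt T.$$

Next, let $\bar x=\mathcal H_AB_*\bar u$ be the periodic response. The sequence $u-\gamma\bar u$ vanishes on $[t_0,T)$ and is bounded by $C\sqrt T$ elsewhere. The kernel of $\mathcal H_A$ decays exponentially, so
$$\sum_{t_0\le t<T}\|(\mathcal H_AB_*u)_t-\gamma\bar x_t\|\le C\sqrt T.$$

Averaging (4) now gives $|w^\top X_i-\gamma w^\top\bar x_{t_0+i}|\le\beta+C/\sqrt T\le2\beta$ for large $T$. By the triangle inequality,
$$\sqrt{w^\top Sw}\ge\sqrt{w^\top\big(S_0+Nk\gamma^2\Gamma_k^{\bar u}(A)\big)w}-2\beta\sqrt{Nk}\ge\sqrt{\mu'T}.$$
This is a contradiction, so $\lambda_{\min}(S)\ge\mu'T$. ∎

## Appendix D. Performance of Algorithm 1

### D.1 Proof of Theorem 2.2

Write $\Lambda=\Lambda_{\mathsf P}$ and fix a small $\beta>0$. By compactness, there is a finite list of inputs with a common period $k$ and power at most $1-2\beta$ whose covariances approximate every element of $\mathcal G$ within $C\beta$. For $\mathsf W$, let $\mathcal U$ be this list. For $\mathsf O$ and $\mathsf E$, keep one input approximating an optimal $\Gamma$.

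We will choose launch rules with $t_1\le\beta T$ such that, with overwhelming probability, some $K\in\mathcal K$ satisfies
$$\|w\|=1,\quad w^\top S_0w\le\gamma^2\Lambda T\quad\Longrightarrow\quad\|\Pi_Kw\|\le\beta.\tag{7}$$
For $\mathsf E$, this $K$ will be the one in the chosen optimal pair $(K,\Gamma)$. If $n=0$, (7) is trivial.

**Why (7) suffices.** In each class, some $u\in\mathcal U$ has $\lambda_K(\Gamma_k^u)\ge\Lambda-C\beta$. By (7), each unit $w$ either has $w^\top S_0w>\gamma^2\Lambda T$ or lies within $2\beta$ of a unit vector in $K^\perp$. Since $Nk\ge(1-2\beta)T$ for large $T$,
$$\lambda_{\min}(S_0+Nk\gamma^2\Gamma_k^u)\ge\gamma^2T(\Lambda-C\beta).$$
The input selected in step 3 does at least as well. By (3), replacing $A_*$ by $A$ costs at most $Cr\gamma^2T$.

Take $\beta$ and $r$ small in terms of $\alpha$, and apply Theorem 2.4 with confidence $\delta/2$. For small enough $c$, the remaining failure probabilities sum to at most $\delta/2$ whenever $\delta\ge e^{-cT}$.

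**Launch rule for $\mathsf W$ and $\mathsf O$.** Play zero until $t_1=\lfloor\beta T\rfloor$, and take $m=d$. The window constraint holds. For $\mathsf O$ the whole input is deterministic.

Apply (4) with horizon $t_0$. Given $\eta_1,\eta_2,\dots$, the vector $P_i(A)z$ is a fixed shift of $A^{-1}P_i(A)\eta_0$. So the real or imaginary part of one of its coordinates is Gaussian with variance at least $c$. This gives
$$\mathbb P(\|P_i(A)z\|\le a)\le Ca\qquad(a>0).\tag{8}$$
Take $a=\varrho^{t_1/2}$. With overwhelming probability, $\|P_i(A)A^{t_1}z\|\ge c\varrho^{-t_1/2}$ for every $i$, and $\|\mathcal H_Af\|\le C\sqrt T$. Let $\zeta_i$ be the normalizations of the vectors $P_i(A)A^{t_1}z$, and take $K$ from Lemma A.2.

If $w$ satisfies the premise of (7), then $|w^\top A^{t_1+l}z|\le C\sqrt T$ for $0\le l<d$. By the Cayley–Hamilton theorem and the contour formula, $P_i(A)$ is a polynomial in $A$ of degree below $d$ with coefficients bounded by $C$. Hence $|w^\top\zeta_i|\le C\sqrt T\varrho^{t_1/2}$. Lemma A.2(a) gives (7) for small $r$ and large $T$.

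**Launch rule for $\mathsf E$.** Let $z^\circ$ be a small positive multiple of the sum of symmetric eigenvectors spanning the optimal $K$. By controllability, there are inputs $a_0,\dots,a_{d-1}$ of total energy at most $\beta\gamma^2$ that steer the noiseless system $A_*$ from $0$ to $z^\circ$. Play $\sqrt T\,a_t$ until $t_1=d$. For large $T$, the total energy of the algorithm is at most
$$\beta\gamma^2T+(1-2\beta)\gamma^2(T+k)\le\gamma^2T.$$

The vectors $z^\circ,\dots,A_*^{n-1}z^\circ$ form a basis of $K$, and all eigenvalues of $A_*$ on $K$ are unstable. We can therefore fix $m$ so large that
$$\Big(\sum_{l<m}(w^\top A_*^lz^\circ)^2\Big)^{1/2}\ge\frac{\gamma\sqrt\Lambda+1}\beta\,\|\Pi_Kw\|\quad\text{for all }w.$$
For small $r$, with overwhelming probability,
$$\sum_{l<m}\big\|x_{d+l}/\sqrt T-A_*^lz^\circ\big\|^2\le1.$$
Indeed, the mean of $x_{d+l}/\sqrt T$ is continuous in $A$, and its covariance is $O(1/T)$. The two displays imply (7). ∎

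### D.2 Proof of the Upper Bound in Theorem 2.3

Take $K=\operatorname{span}(e_2)$, $\Lambda=1/2$, $m=1$, and the single input
$$\bar u_t=\sqrt{(1-2\beta)/2}\,\big(1,(-1)^t\big).$$
Its covariance is $(1-2\beta)\operatorname{diag}(\frac12,0,\frac12)$. By the argument of D.1, it suffices to establish (7) with launch energy at most $\beta\gamma^2T$.

Put $R=\max\{1,2\gamma/\beta\}$ and $T'=\lfloor\kappa T\rfloor$, where $\kappa\le\beta$ is small. Play $u_t=(-2e_1^\top x_t,\,0)$. Stop at the first time $t_1$ at which one of the following occurs: $\|x_t\|\ge R\sqrt T$; $t=T'$; or the next input would exceed the launch budget.

Consider the closed-loop process run for $T'$ steps without stopping. Its matrix is within $r$ of $\operatorname{diag}(0,2,0)$. By (4), it equals $\lambda^tz+\tilde x_t$, where $\lambda\ge3/2$ and $z/\|z\|$ is within $Cr$ of $\pm e_2$. By Gaussian concentration and (8), with overwhelming probability
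$$\|\tilde x\|\le C\sqrt{\kappa T},\qquad \|z\|\ge\lambda^{-T'/2}.$$

On this event, for large $T$, the norm of the process first reaches $R\sqrt T$ at some time $t'\le T'$. We have $\lambda^{t'-1}\|z\|\le CR\sqrt T$. Summing a geometric series, the energy used before $t'$ is at most $C(r^2R^2+\kappa)T$. This is within budget for small $r$ and $\kappa$, so $t_1=t'$.

The direction of $x_{t_1}$ is within $C(r+\sqrt\kappa)$ of $\pm e_2$. Thus, for unit $w$, the inequality $(w^\top x_{t_1})^2\le\gamma^2\Lambda T$ implies
$$|w_2|\le\gamma/R+C(r+\sqrt\kappa)\le\beta.$$
This is (7). ∎

### D.3 Designing From an Estimate

Consider class $\mathsf W$ with $(A_*,B_*)$ controllable. Let $u^0$ be a unit-power input that places $d$ rational frequencies from $(0,\pi)$ on each input channel, with all $dp$ frequencies distinct. Its covariance is positive definite. Indeed, for a null vector $w$, each function $w^\top(\xi I-A_*)^{-1}B_*e_i$ would have $d$ zeros and a numerator of degree below $d$. All these functions would vanish identically, contradicting controllability.

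Take $k$ to be a multiple of the period of $u^0$. Play $\gamma u^0$ during the launch, and set $m=\max\{d,k\}$, which preserves the window constraint. By Theorem 2.4, the launch data give an estimate within $r$ of $A$ with overwhelming probability. Using it in step 3 changes the objective by at most $Cr\gamma^2T$. The proof of (7) is unchanged, because the launch input is deterministic. The list $\mathcal U$ can be any sufficiently fine net of the $k$-periodic inputs of power at most one.

## Appendix E. Special Cases

Let $K_0$ be the real invariant subspace belonging to the simple unstable eigenvalues. Every $K\in\mathcal K$ contains $K_0$. Conversely, any $w\perp K_0$ annihilates a nonzero vector in each repeated unstable eigenspace, so $w\perp K$ for some $K\in\mathcal K$. Therefore
$$\bigcup_{K\in\mathcal K}K^\perp=K_0^\perp,\qquad \Lambda_{\mathsf O}=\max_{\Gamma\in\mathcal G}\lambda_{K_0}(\Gamma).\tag{9}$$

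### E.1 Proof of Proposition 3.1

**(a)** By (9) and the minimax theorem, $\Lambda_{\mathsf O}=\max_\Gamma\operatorname{tr}(W\Gamma)$ for some $W\succeq0$ of trace one supported on $K_0^\perp$. Its top unit eigenvector $w$ satisfies $W\succeq ww^\top/d$. Choosing $K\perp w$ gives
$$\Lambda_{\mathsf W}\le\max_\Gamma w^\top\Gamma w\le d\,\Lambda_{\mathsf O}.$$

**(b)** View $\mathbb R^{4s}$ as a product of $2s$ planes. Let $A_*$ act as $2+\kappa i$ on the $i$th plane, and as $3$ on one extra coordinate, where $\kappa>0$ is small. The spaces $K^\perp$ are exactly the products of one line from each plane. In particular they do not depend on $\kappa$.

Define the $s$-dimensional subspace
$$L=\big\{(f(i),f'(i))_{i=1}^{2s}: f\text{ a real polynomial of degree below }s\big\}.$$
If $f$ and $g$ both give elements of $K^\perp$, then $fg'-gf'$ has $2s$ zeros and degree below $2s$. It therefore vanishes, so $f$ and $g$ are linearly dependent. Hence $\dim(L\cap K^\perp)\le1$ for every $K$.

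Let $B=\Pi_L+M\Pi_{L^\perp}$ on $\mathbb R^{4s}$ with $M>1$, and let $B_*=\operatorname{diag}(B,1)$. By (3), as $\kappa\to0$ the compression of $\mathcal G$ to $\mathbb R^{4s}$ converges to
$$\{BUB:U\succeq0,\ \operatorname{tr}U\le1\}.$$
Here we used that $|e^{j\omega}-2|\ge1$, with equality at $\omega=0$. If $Q$ has orthonormal columns, the singular value decomposition of $BQ$ gives
$$\max_U\lambda_{\min}(Q^\top BUBQ)=\frac1{\operatorname{tr}\big[(Q^\top B^2Q)^{-1}\big]}.$$

Taking $Q=I$ and using (9) shows that $\lim_{\kappa\to0}\Lambda_{\mathsf O}\le1/s$.

Now let $Q$ span $K^\perp$. Then $Q^\top B^2Q=I+(M^2-1)Q^\top\Pi_{L^\perp}Q$. The second smallest eigenvalue of $Q^\top\Pi_{L^\perp}Q$ is positive. By compactness it is at least some $c_s>0$ for all $K$. Consequently
$$\lim_{\kappa\to0}\Lambda_{\mathsf W}\ge\Big(1+\frac{2s}{c_s(M^2-1)}\Big)^{-1}.$$
Choose $M$ large and then $\kappa$ small. The system satisfies Assumption 1. Since $B_*$ is invertible, it is controllable and $\Lambda_{\mathsf O}>0$.

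**(c)** Let $A_*=\operatorname{diag}(2,2,0)$ and $B_*=\operatorname{diag}(1,\kappa,1)$ with $\kappa>0$. Taking $K=\operatorname{span}(e_1)$ and $w=e_2$ gives $\Lambda_{\mathsf W}\le\kappa^2$. Taking $K=\operatorname{span}(e_2)$ and $u_t=(1,0,(-1)^t)/\sqrt2$ gives $\Lambda_{\mathsf E}\ge1/2$. ∎

### E.2 Proof of Corollary 3.2

For $K\in\mathcal K$ or $K=K_0$, the space $K^\perp$ has an orthonormal basis of eigenvectors $w_i$, with eigenvalues $\mu_i$. The scalar system $w_i^\top x$ has peak gain $1/|1-|\mu_i||$. Summing the input powers over these directions gives
$$\sum_i(1-|\mu_i|)^2\,w_i^\top\Gamma w_i\le1\qquad\text{for all }\Gamma\in\mathcal G.$$
So $\lambda_K(\Gamma)\le1/\sum_i(1-|\mu_i|)^2$.

The allocation of WJ attains this value in the limit. Drive each $w_i$ at its own rational frequency, close to $0$ if $\mu_i\ge0$ and close to $\pi$ otherwise, with power proportional to $(1-|\mu_i|)^2$. Distinct frequencies make the covariance diagonal. Counting the multiplicities in $K^\perp$ and $K_0^\perp$, and using (9), gives the formulas. ∎

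### E.3 Proof of Corollary 3.3

The first claim follows from Corollary 3.2 and Theorem 2.1.

For the second, take $v=e_3$ and apply (4) to the first two coordinates, as in B.2. Choose a unit $w\perp z$ in that plane. The forcing is i.i.d. Gaussian with covariance at most $(\sigma^2+\gamma^2)I$. By Lemma A.1(c), for every $\beta>0$ and with probability tending to one,
$$\lambda_{\min}(V)\le T\Big(\frac{\sigma^2+\gamma^2}{\rho^2-1}+\beta\Big).$$
This holds uniformly in $\theta$ and $\Sigma$. Lemma B.1 completes the proof. ∎
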